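# Synaptic Depression Gives Symmetric Neural Networks an Extensive Storage Capacity for Random Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigated which sequences can be stored in a network of $N$ binary neurons with parallel updating, exactly symmetric connections and synaptic depression. Without depression, such a network has no deterministic cycle of period greater than two. We proved that the same holds when the release fraction $U$ and the recovery time $\tau$ both equal $1$. For every other choice of $0<U\le1$ and $\tau\ge1$, suitable symmetric connections store a cycle of $\alpha N$ independent unbiased patterns without error, with probability tending to one, whenever $\alpha<1/16$. Storage fails for $\alpha>2$. At fixed $\tau$, every load $\alpha<1/4$ is attained for all sufficiently small $U>0$. The capacity therefore jumps at $U=0$, although the relative stability margin vanishes with $U$. We also constructed an explicit symmetric learning rule. At a sufficiently small extensive load and a sufficiently low noise level, both depending on $U$ and $\tau$, the stochastic network corrects a positive fraction of initial errors and replays the sequence, with few errors, for a time exponential in $N$.

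## 1 Introduction

Cortical synapses weaken during repeated firing and recover during silence [1, 2]. This synaptic depression changes the behavior of networks with symmetric connections. With static synapses, every periodic orbit of a symmetric threshold network under parallel updating has period one or two [3]. With depression, such networks switch among memories [4] and support traveling waves [5]. Igarashi, Oizumi and Okada [6] derived mean field equations for a stochastic binary network with weights of order $1/N$ and found uniform oscillations, rotating bumps and oscillating bumps. They concluded that depression produces a variety of dynamic states, and proposed frustrated networks as the next subject. Here we ask how large that variety is. Can a symmetric network with depression replay a long sequence of unrelated patterns in a prescribed order?

Sequence memory is usually attributed to asymmetric connections. Unconstrained weights store $2N$ random transitions [7, 8], and the asymmetric Hebbian rule is predicted to retrieve about $0.269N$ [9]. An excess of reciprocal connections has accordingly been read as a sign that a circuit stores fixed points rather than sequences [10]. The effect of prescribed symmetry on the storage of static patterns was studied in ref. [11]. The work closest to our question concerns latching dynamics, in which depression drives a symmetric network along a chain of overlapping patterns [12, 13]. Chossat, Krupa and Lavigne [12] found that such chains need fine tuning. In their basic case the couplings must increase along the chain, which in practice excludes long chains. To our knowledge, no storage capacity proportional to $N$ has been established for random sequences in this setting.

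We first discuss a single neuron. Symmetry forces the correlation between input and output, summed over the neurons, to be an even function of the time lag. We construct an input that has this property and still determines the next state of the neuron. The construction solves the mean field equation for the synaptic variable in reverse, starting from a prescribed output. It succeeds except when $U=0$ or $(U,\tau)=(1,1)$.

Next, we use this input to store independent unbiased patterns, one per time step. Theorem 1 in §4 gives a dichotomy. In the two exceptional cases no period greater than two is possible. In all other cases the capacity lies between $N/16$ and $2N$, and the lower bound rises to $N/4$ as $U\to0^+$ at fixed $\tau$. Thus symmetry costs at most a universal constant factor. This theorem concerns error-free storage in the sense of Gardner and makes no claim about the size of basins of attraction.

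Finally, in §5 we give a learning rule in which each weight is a symmetric function of the spike trains of the two neurons it connects. Theorem 2 shows that the stochastic network then retrieves the sequence robustly, at low noise and at a small extensive load depending on $U$ and $\tau$.

## 2 Model

We use the model of ref. [6]. Neuron $i$ has a firing state $s_i(t)\in\{0,1\}$ and a synaptic variable $x_i(t)\in[0,1]$. All neurons are updated in parallel, and independently given the present state:

$$\mathrm{Prob}[s_i(t+1)=1]=\tfrac12\bigl(1+\tanh\beta h_i(t)\bigr),\qquad h(t)=Jy(t),\qquad y_j=2x_js_j-1,\tag{1}$$

$$x_j(t+1)=x_j(t)+\frac{1-x_j(t)}{\tau}-Ux_j(t)s_j(t).\tag{2}$$

Here $0\le U\le1$ and $\tau\ge1$. The real matrix $J$ is symmetric with zero diagonal, and its entries may have either sign.

We call the parameters *exceptional* if $U=0$ or $(U,\tau)=(1,1)$, and *regular* otherwise. Put

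$$a=1-1/\tau,\qquad b=a-U,\qquad \rho=\max(a,|b|).$$

For regular parameters $\rho<1$. Two solutions of eq. (2), driven by $s$ and $s'$, satisfy

$$|x(t+1)-x'(t+1)|\le\rho\,|x(t)-x'(t)|+|s(t)-s'(t)|.\tag{3}$$

A *cycle* is a family of patterns $\xi(t)\in\{0,1\}^N$, $t\in\mathbb Z_P$. We write $\sigma=2\xi-1$. The matrix $J$ *stores* the cycle if, for a $P$-periodic solution of eq. (2) with $s=\xi$,

$$\sigma_i(t+1)\,h_i(t)>0\qquad\text{for all } i,t.\tag{4}$$

The cycle is then an orbit of the noiseless dynamics ($\beta=\infty$). For regular parameters, eq. (3) shows that the periodic solution is unique and that small perturbations of $x$ decay.

In a *random cycle of load* $\alpha>0$, the length is $P=\lfloor\alpha N\rfloor$ and the $\xi_i(t)$ are independent fair bits. An event has *overwhelming probability* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$, with $U,\tau,\alpha$ fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $w_-=\max(-w,0)$.

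## 3 Mean field theory

### 3.1 Constraint imposed by symmetry

Put $r_i=x_i\xi_i$. Symmetry of $J$ gives $\sum_th(t)\cdot y(t+1)=\sum_th(t)\cdot y(t-1)$ on a cycle, that is,

$$\sum_{i,t}h_i(t)\,\bigl[r_i(t+1)-r_i(t-1)\bigr]=0.\tag{5}$$

The next lemma is due to Goles and Olivos [3] when $U=0$.

**Lemma 1.** *For exceptional parameters, every stored cycle satisfies $\xi(t+2)=\xi(t)$.*

*Proof.* If $\xi_i(t+1)=0$, then $h_i(t)<0$ and $r_i(t+1)=0\le r_i(t-1)$. If $\xi_i(t+1)=1$, then $h_i(t)>0$, and we claim that $r_i(t+1)\ge r_i(t-1)$. For $U=0$ this holds because $x\equiv1$. For $(U,\tau)=(1,1)$ we have $r_i(t+1)=1-r_i(t)\ge1-x_i(t)=r_i(t-1)$.

Every term of eq. (5) is thus nonnegative, so every term vanishes. Since $h_i(t)\ne0$, the sequence $r$ is 2-periodic. Hence so are $h$ and $\xi$. ∎

Eq. (5) also shows how depression can lift the restriction. A negative term requires a neuron that fires at both $t-1$ and $t+1$ and transmits less the second time. For weak depression such terms are small. If $U\tau<1$, a periodic solution satisfies $x\ge1-U\tau$ and $x(t-1)-x(t+1)\le2U$. Every stored cycle therefore satisfies

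$$\sum_{(i,t):\ \xi_i(t+1)\ne\xi_i(t-1)}|h_i(t)|\ \le\ \frac{2U}{1-U\tau}\sum_{i,t}|h_i(t)|.\tag{6}$$

The relative margin of a random cycle must vanish as $U\to0$. We will see that the capacity does not.

### 3.2 Balanced fields

From now on the parameters are regular unless stated otherwise. Consider one neuron driven by independent fair bits $\xi(k)$, $k\in\mathbb Z$. Eq. (2) has a unique bounded solution, and $x(k)$ depends only on the bits before time $k$. Its mean is $\bar x=1/(1+U\tau/2)$.

Put $z(k)=x(k)\sigma(k)$ and $\lambda=a-U/2$, so that $|\lambda|\le\rho$. Then $y=x+z-1$, and eq. (2) reads $x(k+1)=1-a+\lambda x(k)-\frac U2z(k)$. With the shift $(Bz)(k)=z(k-1)$, we obtain

$$y=\bar x-1+Tz,\qquad T=(1-aB)(1-\lambda B)^{-1}.\tag{7}$$

This identity also holds exactly on $\mathbb Z_P$, where $T$ is an invertible matrix.

Let $f$ be a function of the bits in a finite window $W=\{-L,\dots,L\}$, $L\ge1$. It represents the desired input at time $0$. We call $f$ a *balanced field* if

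$$\sigma(1)f>0\ \text{ always},\qquad \mathbb Ef=0,\qquad g(k):=\mathbb E[f\,y(k)]\ \text{ is even in }k.\tag{8}$$

We define

$$\kappa=\min|f|>0,\qquad \alpha_f=\frac{(\mathbb E|f|)^2}{2\,\mathbb Ef^2}\le\frac12,\qquad \hat g(k)=\mathbb E[f\,z(k)].$$

For $k\notin W$, the sign $\sigma(k)$ is independent of $(f,x(k))$, so $\hat g(k)=0$. By eq. (7), $g=T\hat g$. Hence $g(k)=0$ for $k<-L$, and by evenness $g$ is also supported in $W$.

### 3.3 Solution of the mean field equation

We construct $f$ as the difference of two probability densities. If the bits are independent with means $p_k$, then $x(k)$ and $\xi(k)$ are independent. As in ref. [6], the averages $X(k)=\mathbb Ex(k)$ and $R(k)=\mathbb E[x(k)\xi(k)]$ obey

$$X(k+1)=1-a+aX(k)-UR(k),\qquad R(k)=p_kX(k).\tag{9}$$

For given $(p_k)$ the bounded solution is unique, since $|a-Up_k|\le\rho$.

For a finitely supported sequence $\omega$, put $A_\omega=(1-aB)\omega$ and $D_\omega=(1-bB)\omega$. Suppose that $A_\omega(k)\ge-1$ and $D_\omega(k)\le1$ for every $k$, never both with equality. Then

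$$R=\tfrac{\bar x}2(1+A_\omega),\qquad X=\tfrac{\bar x}2(2+A_\omega-D_\omega)=\tfrac{\bar x}2(2-UB\omega)$$

satisfy the first equation in (9), with $0\le R\le X$ and $X>0$. We may therefore take $p_k=R(k)/X(k)$. Relative to fair bits, the resulting law has the density

$$\prod_k\bigl(1+\mu_k\sigma(k)\bigr),\qquad \mu_k=2p_k-1=\frac{A_\omega(k)+D_\omega(k)}{2+A_\omega(k)-D_\omega(k)}.\tag{10}$$

Only finitely many $\mu_k$ are nonzero. Under this law, $y(k)$ has mean $\bar x-1+\bar xA_\omega(k)$.

Now let $\psi$ be even and finitely supported, and take $\omega(k)=\psi(k)-a\psi(k+1)$. Write $A=A_\omega$ and $D=D_\omega=A+UB\omega$. Then

$$A(k)=(1+a^2)\psi(k)-a\psi(k-1)-a\psi(k+1)$$

is even, whereas

$$D(1)-D(-1)=U\bigl(\psi(0)-\psi(2)\bigr).\tag{11}$$

Suppose that

$$0<D(-1)<D(1),\qquad \max\bigl(|A(k)|,|D(k)|\bigr)<\min\bigl(A(1),D(1)\bigr)\quad(k\ne\pm1).\tag{12}$$

For small $\varepsilon>0$ define

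$$\omega^+=\frac{\omega}{D(1)}+\varepsilon\delta_{-1},\qquad \omega^-=-\frac{\omega}{A(1)}+\varepsilon\delta_{-1},$$

where $\delta_j$ is the unit sequence at $j$. The term $\varepsilon\delta_{-1}$ affects $A_{\omega^\pm}$ and $D_{\omega^\pm}$ only at $k=-1,0$, and it gives $A_{\omega^-}(-1)=-1+\varepsilon$. By eq. (12), all the required inequalities hold strictly, except for the two equalities $D_{\omega^+}(1)=1$ and $A_{\omega^-}(1)=-1$. Hence $\mu_1^\pm=\pm1$, and $|\mu_k^\pm|<1$ for $k\ne1$.

Let $f$ be the density (10) for $\omega^+$ minus that for $\omega^-$. The first density is positive exactly when $\sigma(1)=1$, and the second exactly when $\sigma(1)=-1$. Also $\mathbb Ef=0$, and

$$g=\bar x\,(A_{\omega^+}-A_{\omega^-})=\bar x\Bigl(\frac1{D(1)}+\frac1{A(1)}\Bigr)A$$

is even. Thus $f$ is balanced. Since $\mathbb E|f|=2$,

$$\alpha_f=\frac2{M^++M^-},\qquad M^\pm=\prod_k\bigl(1+(\mu_k^\pm)^2\bigr).\tag{13}$$

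### 3.4 Results

**Lemma 2.** *(a) For all regular parameters and every $\alpha<1/16$, there is a balanced field that depends on five consecutive bits and has $\alpha_f>\alpha$.*

*(b) For every $\tau\ge1$ and $\alpha<1/4$, a balanced field with $\alpha_f>\alpha$ exists for all sufficiently small $U>0$.*

*Proof.* (a) Take $\psi=\delta_{-1}+(a+\eta)\delta_0+\delta_1$. Both $A$ and $D$ are supported in $\{-2,\dots,2\}$. At $\eta=0$ their values are as follows.

| $k$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $A(k)$ | $-a$ | $1$ | $-a(1-a^2)$ | $1$ | $-a$ |
| $D(k)$ | $-a$ | $1-aU$ | $-b(1-a^2)$ | $1$ | $-b$ |

The entries with $k\ne\pm1$ have modulus at most $\rho<1$. By eq. (11), $D(1)-D(-1)=U(a+\eta)$. Hence eq. (12) holds for small $\eta>0$.

Let $\varepsilon\to0$ and then $\eta\to0$. In the limit $|\mu^\pm_{-2}|=a$ and

$$|\mu_0^\pm|=\frac{|2a-U|\,(1-a^2)}{2\mp U(1-a^2)}\le1-a^2,$$

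because $|2a-U|\le2-U$. The other three factors of $M^\pm$ are each at most $2$. The limit of $M^\pm$ is thus at most

$$8(1+a^2)\bigl(1+(1-a^2)^2\bigr)=8(2-a^4+a^6)\le16,$$

and eq. (13) gives the claim.

(b) The sequence $\psi(k)=(a^{|k-1|}+a^{|k+1|})/(1-a^2)$, with $0^0=1$, has $A=\delta_{-1}+\delta_1$ and $\psi(0)-\psi(2)=a$. Truncate it symmetrically far from the origin, and add a small positive multiple of $\delta_0$. Then $\psi(0)>\psi(2)$, and $A$ is as close as we wish to $\delta_{-1}+\delta_1$ in $\ell^2$.

Fix this $\psi$ and let $U\to0$. Since $D\to A$, eq. (11) shows that eq. (12) holds for all small $U>0$. Choosing $\varepsilon$ to vanish sufficiently fast with $U$, we get $\mu_k^\pm\to\pm A(k)/A(1)$. Hence

$$M^\pm\to4\prod_{k\ne\pm1}\bigl(1+A(k)^2/A(1)^2\bigr),$$

which is as close to $4$ as we wish. ∎

## 4 Network with optimal connections

Fix a balanced field $f$ and a load $\alpha<\alpha_f$. We show that a random cycle can be stored with overwhelming probability. We prescribe the same even correlation $g$ at every time step. This splits the symmetry constraint into $P$ separate convex problems.

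### 4.1 Gaussian comparison

Let $m=\lceil\log^2N\rceil$. Define $\tilde x(k)$ by starting eq. (2) from $\bar x$ at time $k-m$. On $\mathbb Z$ and on $\mathbb Z_P$ we have $|\tilde x(k)-x(k)|\le\rho^m$, which is smaller than any power of $1/N$. Also $\mathbb E\tilde x(k)=\bar x$. Put

$$\nu=\|\tilde x(k)\|_2\in[\bar x,1],\qquad \zeta(k)=\tilde x(k)\sigma(k)/\nu.$$

The variable $\zeta(k)$ is bounded and depends only on the bits at times $k-m,\dots,k$. For $P>2m$, the variables $1$ and $\zeta(k)$, $k\in\mathbb Z_P$, are orthonormal. Indeed, a product of two distinct ones contains a sign that is independent of its other factors. For $v=(v_*,u)\in\mathbb R\times\mathbb R^P$ put

$$\ell_v=v_*+\sum_ku_k\zeta(k),$$

and let $\ell_{v,i}$ be its value for neuron $i$.

We will use the following bound. Suppose that flipping bit $j$ changes a variable $V(k)$ by at most $c(k-j)$, where $\sum_kc(k)\le C$. The inequalities of Young and McDiarmid [14] then give

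$$\mathbb E\exp\bigl(u\cdot(V-\mathbb EV)\bigr)\le\exp(C^2|u|^2)\qquad(u\in\mathbb R^P).\tag{14}$$

By eq. (3), this applies to $V=\zeta$ with $C$ independent of $N$. In particular, $\mathbb E\ell_v^4$ is uniformly bounded for $|v|\le1$.

**Lemma 3.** *Let $\varphi(w)$ be $|w|$ or $w_-$, and let $\varepsilon>0$. Fix a set of $n$ neurons, where $P/n\to\alpha'\in(0,\infty)$. With overwhelming probability the following holds. Suppose that $|v|=1$ and that $\varphi(\sigma_i(1)\ell_{v,i})\le1/N$ for all these neurons. Then there is a vector $v'$, obtained from $v$ by setting some coordinates $u_k$ with $k\notin W$ to zero, such that*

$$\bigl\|\varphi\bigl(\sigma(1)\ell_{v'}+qZ\bigr)\bigr\|_2\le q\sqrt{\alpha'}+\varepsilon,\qquad q=\sqrt{1-|v'|^2}.\tag{15}$$

*The norm is taken over a fresh spike train and an independent standard Gaussian $Z$.*

The proof is given in the Appendix.

### 4.2 Construction of the inputs

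We claim that, with overwhelming probability, there is $h\in\mathbb R^N$ such that

$$\sigma_i(1)h_i>0\ \ \text{for all }i,\qquad \sum_ih_i=0,\qquad \frac1N\sum_ih_iz_i(k)=\hat g(k)\ \ \text{for all }k\in\mathbb Z_P.\tag{16}$$

It suffices to show that $(0,\hat g)$ is an interior point of the convex cone generated by the vectors $\sigma_i(1)(1,z_i)\in\mathbb R^{P+1}$. An interior point is a combination of all the generators with strictly positive coefficients.

Suppose that it is not interior. By separation, there is a unit vector $v=(v_*,u)$ with

$$u\cdot\hat g\le0,\qquad \sigma_i(1)\bigl(v_*+u\cdot z_i/\nu\bigr)\ge0\ \ \text{for all }i.$$

Replacing $z_i/\nu$ by $\zeta_i$ costs less than $1/N$. We can thus apply Lemma 3 with $\varphi(w)=w_-$ and $n=N$. Put $V=\sigma(1)\ell_{v'}+qZ$. Since $v'$ retains the coordinates in $W$,

$$\mathbb E\bigl[|f|\,\sigma(1)\ell_{v'}\bigr]=\mathbb E[f\ell_{v'}]=u\cdot\hat g/\nu+o(1)\le o(1),\tag{17}$$

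uniformly in $v$. We derive two lower bounds on $\|V_-\|_2$.

First, $\mathbb EV^2=1$ and $\mathbb EV^4$ is bounded, so Hölder's inequality bounds $\mathbb E|V|$ away from zero. By eq. (17),

$$2\|f\|_2\|V_-\|_2\ge2\,\mathbb E\bigl[|f|V_-\bigr]=\mathbb E\bigl[|f||V|\bigr]-\mathbb E\bigl[|f|V\bigr]\ge\kappa\,\mathbb E|V|-o(1).$$

Hence $\|V_-\|_2\ge c_0$ for large $N$, where $c_0>0$ depends only on $f,U,\tau$. This step uses the strict sign condition in eq. (8).

Second, we test $V$ against $|f|Z_-$, whose norm is $\|f\|_2/\sqrt2$. Using eq. (17) again,

$$\frac{\|f\|_2}{\sqrt2}\,\|V_-\|_2\ge-\mathbb E\bigl[V|f|Z_-\bigr]\ge\frac q2\,\mathbb E|f|-o(1).$$

Thus $\|V_-\|_2\ge q\sqrt{\alpha_f}-o(1)$.

Eq. (15) now gives $\|V_-\|_2\le\sqrt{\alpha/\alpha_f}\,\|V_-\|_2+\varepsilon+o(1)$. This is impossible if we choose $\varepsilon<c_0(1-\sqrt{\alpha/\alpha_f})$, and the claim follows.

The law of the cycle is invariant under time shifts. By a union bound, the shifted form of eq. (16) has a solution $h(t)$ for every $t\in\mathbb Z_P$. The identity $(1-\lambda B)g=(1-aB)\hat g$ involves only finitely supported sequences, so $g=T\hat g$ holds on $\mathbb Z_P$ as well. Eq. (7) yields

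$$\sigma_i(t+1)h_i(t)>0,\qquad \frac1N\sum_ih_i(t)\,y_i(t')=g(t'-t).\tag{18}$$

### 4.3 Construction of the connections

Let $H$ and $Y$ be the $N\times P$ matrices with columns $h(t)$ and $y(t)$. Since $g$ is even, eq. (18) shows that $Y^\top H$ is symmetric.

We also need a rank property. Apply Lemma 3 with $\varphi(w)=|w|$ and $n=\lfloor(N-1)/2\rfloor$. Then $\alpha'=2\alpha<1$, while the left side of eq. (15) equals $1$. For small $\varepsilon$, no unit vector can therefore satisfy the hypothesis of the lemma. Hence, with overwhelming probability, the vectors $(1,z_i)$ of a prescribed set of $n$ neurons span $\mathbb R^{P+1}$. By eq. (7), the corresponding rows of $Y$ span $\mathbb R^P$. For each $i$, fix two disjoint sets of $n$ neurons that do not contain $i$. By a union bound, all $2N$ sets have this property.

In particular, $Y^+=(Y^\top Y)^{-1}Y^\top$ exists. Define a symmetric form of the projection rule [15]:

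$$J^0=HY^++(HY^+)^\top-(Y^+)^\top(Y^\top H)\,Y^+.$$

Because $Y^\top H=H^\top Y$, this matrix is symmetric and satisfies $J^0Y=H$.

It remains to remove the diagonal. Express row $i$ of $Y$ through the rows in each of its two sets. This gives vectors $w,w'\in\ker Y^\top$ with $w_i=w'_i=1$ whose supports meet only at $i$. The symmetric matrix $E^{(i)}=(ww'^\top+w'w^\top)/2$ satisfies $E^{(i)}Y=0$, and its only nonzero diagonal entry is $E^{(i)}_{ii}=1$. Therefore

$$J=J^0-\sum_iJ^0_{ii}E^{(i)}$$

is symmetric, has zero diagonal and satisfies $JY=H$. By eq. (18), it stores the cycle.

### 4.4 Results

**Theorem 1.** *Consider the network (1), (2) with symmetric connections and no self-connections.*

*(a) If $U=0$ or $(U,\tau)=(1,1)$, no cycle of minimal period greater than two can be stored.*

*(b) For all other $0<U\le1$ and $\tau\ge1$, a random cycle of load $\alpha<1/16$ can be stored with overwhelming probability. If $\alpha>2$, the probability that it can be stored tends to zero.*

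*(c) For every $\tau\ge1$ and $\alpha<1/4$ there is $U_0>0$ such that, for each fixed $U\in(0,U_0)$, a random cycle of load $\alpha$ can be stored with overwhelming probability.*

*Proof.* Part (a) is Lemma 1. The lower bounds in (b) and (c) follow from Lemma 2 and §§4.2–4.3.

For the upper bound, consider neuron 1. Its $P$ input vectors $(y_j(t))_{j\ne1}$ are independent of its labels $\sigma_1(t+1)$. By Cover's theorem [7], $P$ vectors in $\mathbb R^{N-1}$ admit at most $2\sum_{k\le N-2}\binom{P-1}{k}$ labelings that are strictly separable by a hyperplane through the origin. This number is $o(2^P)$ when $\alpha>2$. ∎

## 5 Network with Hebbian-type connections

The weights in §4 depend on the whole array of patterns. We now give a local rule and analyze retrieval in the presence of noise. Fix regular parameters and a balanced field $f$, for example the five-bit field of Lemma 2(a). In this section $\alpha\le1$, and the constants $C$ depend only on $f,U,\tau$.

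### 5.1 Learning rule

Let $f_i(t)$ be $f$ evaluated on the shifted spike train $\xi_i(t+\cdot)$. Define

$$Q_i(t)=\frac1{\bar x}\Bigl[\sigma_i(t)+\frac U2\sum_{k\ge1}a^{k-1}\sigma_i(t+k)\Bigr],\qquad K_i(t)=f_i(t)-\frac12\sum_kg(k)\,Q_i(t+k),$$

$$J_{ij}=\frac1N\sum_{t\in\mathbb Z_P}\bigl[K_i(t)Q_j(t)+Q_i(t)K_j(t)\bigr]\quad(i\ne j),\qquad J_{ii}=0.\tag{19}$$

These weights have mean zero and variance $O(1/N)$, the scaling of a frustrated network. Regard $K$ and $Q$ as $N\times P$ matrices with rows $K_i,Q_i\in\mathbb R^P$. Their entries are bounded. Hence $J$ differs from $\hat J=(KQ^\top+QK^\top)/N$ by a diagonal matrix with entries of modulus at most $C\alpha$.

Write $x^\xi$ and $y^\xi$ for the periodic solution driven by the cycle. Let $\Gamma$ be the symmetric matrix $\Gamma_{tt'}=g(t'-t)$, and let $e_t$ be the $t$-th unit vector.

Since $T^{-1}=1+\frac U2\sum_{k\ge1}a^{k-1}B^k$, we have $Q_i=\bar x^{-1}(T^\top)^{-1}\sigma_i$. By the truncation of §4.1, up to entrywise errors $O(\rho^m)$,

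$$\mathbb E[\sigma_i(t)z_i(t')]=\bar x\,\delta_{tt'},\qquad \mathbb E[f_i(t)z_i(t')]=\hat g(t'-t).$$

Also $K_i=f_i-\frac12\Gamma Q_i$. Eq. (7) therefore gives

$$\mathbb E\bigl[Q_i\,y_i^\xi(t)\bigr]=e_t+o(1),\qquad \mathbb E\bigl[K_i\,y_i^\xi(t)\bigr]=\tfrac12\Gamma e_t+o(1),\tag{20}$$

with errors measured in the Euclidean norm.

### 5.2 Stability analysis

We control all sparse errors at once, in the spirit of Newman's analysis of the Hopfield model [16]. With overwhelming probability, the following bounds hold:

$$\|K\|_{\rm op}+\|Q\|_{\rm op}\le C\sqrt N,\tag{21}$$

$$\Bigl|\frac1NQ^\top y^\xi(t)-e_t\Bigr|+\Bigl|\frac1NK^\top y^\xi(t)-\frac12\Gamma e_t\Bigr|\le C\sqrt\alpha\qquad\text{for all }t,\tag{22}$$

$$|K^\top w|+|Q^\top w|\le CN\delta^{3/4}\qquad\text{if }\ \alpha\le\delta\le1,\ \ w\in[-1,1]^N,\ \ \textstyle\sum_i|w_i|\le\delta N.\tag{23}$$

To prove them, note that the rows of $K$ are independent and centered, and satisfy eq. (14). The same is true of $Q$.

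- For eq. (21), the variable $w^\top Ku$ is sub-Gaussian with bounded variance parameter for unit vectors $w$ and $u$. Take a union bound over $1/4$-nets of the two spheres, which have at most $9^N$ and $9^P$ points.
- For eq. (22), the variables $y_i^\xi(t)\,u\cdot K_i$ are independent and uniformly sub-Gaussian, because $|y_i^\xi|\le1$. For $C$ large, their average deviates from its mean by $C\sqrt\alpha$ with probability at most $e^{-3\alpha N}$. Use eq. (20) and a union bound over $t$ and over a $1/2$-net of at most $5^P$ vectors $u$.
- For eq. (23), put $k=\lceil\delta N\rceil\ge P$. By convexity, it suffices to treat $w\in\{0,\pm1\}^N$ with at most $k$ nonzero entries. There are at most $(2eN/k)^k$ such vectors, and $w^\top Ku$ has variance parameter at most $Ck$. A union bound over $w$, the net of $u$, and $k$ gives the bound $Ck\sqrt{\log(eN/k)}\le C'N\delta^{3/4}$.

Fix a cycle that satisfies these bounds. By eqs. (21) and (22), the vector $\hat Jy^\xi(t)$ is within distance $C\sqrt{\alpha N}$ of

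$$Ke_t+\tfrac12Q\Gamma e_t=\bigl(f_i(t)\bigr)_{i\le N}.$$

We measure the distance of the stochastic network from the cycle by

$$d(t)=\frac1N\sum_i\Bigl(|s_i(t)-\xi_i(t)|+\tfrac12\bigl|x_i(t)-x_i^\xi(t)\bigr|\Bigr).$$

Suppose that $d(t)\le1$. Then eq. (23) applies to $w=(y(t)-y^\xi(t))/4$ with $\delta=\max(d(t),\alpha)$. Including the diagonal correction, we obtain

$$\frac1N\sum_i\bigl(h_i(t)-f_i(t)\bigr)^2\le C\bigl(\alpha+d(t)^{3/2}\bigr).$$

Recall that $\sigma_i(t+1)f_i(t)\ge\kappa$. Hence all but a fraction $C(\alpha+d(t)^{3/2})$ of the neurons satisfy $\sigma_i(t+1)h_i(t)\ge\kappa/2$. By eq. (1), each of these makes an error with probability at most $e^{-\kappa\beta}$.

Apply Hoeffding's inequality to the firing states and eq. (3) to the synaptic variables. Except with conditional probability $e^{-2\alpha^2N}$,

$$d(t+1)\le\max(\rho,\tfrac12)\,d(t)+C\,d(t)^{3/2}+C\alpha+e^{-\kappa\beta}.\tag{24}$$

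### 5.3 Results

**Theorem 2.** *Let the parameters be regular and let $f$ be a balanced field. There are positive constants $\alpha_0,\beta_0,d_0,C_0$ and $\theta<1$, depending only on $f,U,\tau$, with the following property. Fix $0<\alpha\le\alpha_0$, and form the symmetric weights (19) from a random cycle of load $\alpha$. With overwhelming probability over the cycle, for every $\beta\ge\beta_0$ and every initial state with $d(0)\le d_0$, the stochastic network satisfies*

$$d(t)\le\theta^t\,d(0)+C_0\bigl(\alpha+e^{-\kappa\beta}\bigr)\qquad\text{for all }0\le t\le e^{\alpha^2N}$$

*with probability at least $1-e^{-\alpha^2N}$.*

*Proof.* Let $C$ be the constant in eq. (24). Choose $d_0\le1$ so that $\theta=\max(\rho,\frac12)+C\sqrt{d_0}<1$. Then choose $\alpha_0\le1$ and $\beta_0$ so that $C\alpha_0+e^{-\kappa\beta_0}\le(1-\theta)d_0$. As long as eq. (24) holds, $d(t)$ stays in $[0,d_0]$ and

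$$d(t+1)\le\theta\,d(t)+C\alpha+e^{-\kappa\beta}.$$

Iterate this inequality and take a union bound over the time steps. ∎

## 6 Conclusion

We have determined the order of the storage capacity for random cycles in symmetric networks with synaptic depression, at all values of $U$ and $\tau$. The capacity per neuron is zero when $U=0$ or $(U,\tau)=(1,1)$, and lies between $1/16$ and $2$ otherwise. At fixed $\tau$, its lower limit as $U\to0^+$ is at least $1/4$. Weak depression thus forces a small margin, by eq. (6), but still permits long sequences. At a sufficiently small extensive load and low noise, a local rule gives robust replay. Within this model, even perfect reciprocity of the connections does not imply that a network stores only static memories.

We considered only parallel updating and independent unbiased patterns that change at every step. The exact capacity remains open. It is also open whether basins of extensive size exist at a load that does not depend on $U$.

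## 7 Appendix: Proof of the Gaussian comparison

Lemma 3 is a bound of the kind known for the linear separability of Gaussian data [17]. Gaussian universality has been studied for related problems, including dependent data [18, 19, 20]. The separation of large and small coordinates is used, for example, by Oymak and Tropp [18]. We prove the form needed here from two published results.

**Röllin's bound** ([21], Theorem 3.4 and eq. (3.7)). Let $X\in\mathbb R^d$ be centered, with $\mathbb E|X_e|^3\le M$ for every coordinate $e$. Suppose that there is a graph of maximal degree $\Delta$ such that any two disjoint sets of coordinates with no edge between them are independent. Let $G$ be centered Gaussian with the same covariance. If all third partial derivatives of $\Phi$ are bounded by $M_3$, then

$$|\mathbb E\Phi(X)-\mathbb E\Phi(G)|\le2Md(\Delta+1)^2M_3.$$

**Gordon's inequality** ([22], in the form of [23], Theorem II.1(i)). Let the matrix $G$ and the vectors $\mathbf Z,\mathbf Z'$ have independent standard Gaussian entries. For compact sets $\mathcal U,\mathcal W$, a fixed vector $\Lambda$ and any real $c$,

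$$\mathrm{Prob}\Bigl[\min_{u\in\mathcal U}\max_{w\in\mathcal W}w\cdot(\Lambda+Gu)<c\Bigr]\le2\,\mathrm{Prob}\Bigl[\min_{u\in\mathcal U}\max_{w\in\mathcal W}\bigl\{w\cdot(\Lambda+|u|\mathbf Z)+|w|\,u\cdot\mathbf Z'\bigr\}\le c\Bigr].$$

We may assume that $\varepsilon<1$ and that the neurons are $1,\dots,n$.

**Step 1: Decomposition.** For a unit vector $v=(v_*,u)$ put

$$S_0=W\cup\{k:|u_k|>N^{-2/5}\}.$$

This set has at most $2L+1+N^{4/5}$ elements. Let $S_j$ consist of the times within cyclic distance $jm$ of $S_0$. For some $0\le j<m$, the part of $u$ on $S_{j+1}\setminus S_j$ has norm at most $m^{-1/2}$. Write $v=v'+v''+v'''$, where $v'$ contains $v_*$ and the coordinates in $S_j$, $v''$ contains those in $S_{j+1}\setminus S_j$, and $v'''$ contains the rest.

Round all coordinates toward zero to multiples of $N^{-2}$. This changes each $\ell_{v,i}$ by $O(1/N)$ and both sides of eq. (15) by $o(1)$. Call $(S_0,j,v',v'')$, after rounding, the *type* of $v$. The number of types is

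$$\exp\bigl(O(N^{4/5}m^2\log N)\bigr)=e^{o(N)}.$$

For large $N$, a counterexample to the lemma has a type with

$$\bigl\|\varphi(\sigma(1)\ell_{v'}+qZ)\bigr\|_2>q\sqrt{\alpha'}+\varepsilon/2,\qquad q=\sqrt{1-|v'|^2}.\tag{25}$$

Fix such a type. Let $\mathcal U$ be the set of grid vectors $u\in\mathbb R^P$ that vanish on $S_{j+1}$ and satisfy

$$\max_k|u_k|\le N^{-2/5},\qquad \bigl||u|-q\bigr|\le2m^{-1/2}.$$

We identify $u$ with $(0,u)$. The set $\mathcal U$ contains the rounded part $v'''$ of every vector of this type, and $\log\#\mathcal U=O(N\log N)$.

Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ where $\varphi\le\varepsilon/10$ and $1$ where $\varphi\ge\varepsilon/5$. Put

$$F=\min_{u\in\mathcal U}\sum_{i\le n}\chi\bigl(\sigma_i(1)\,\ell_{v'+v''+u,\,i}\bigr).$$

A counterexample of this type forces $F=0$. Changing the spike train of one neuron changes $F$ by at most $1$. It therefore suffices to prove that $\mathbb EF\ge\delta n$ for large $N$, with $\delta>0$ independent of the type. McDiarmid's inequality then gives $\mathrm{Prob}[F=0]\le e^{-2\delta^2n}$, and a union bound over the types proves the lemma. All estimates below are uniform in the type.

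**Step 2: Replacement by Gaussian variables.** Since $\mathbb E|\ell_{v''}|\le m^{-1/2}$, deleting $v''$ changes $\mathbb EF$ by $o(n)$. Put $\Lambda_i=\sigma_i(1)\ell_{v',i}$. The variables $(\Lambda_i,\sigma_i(1))_{i\le n}$ and the array $(\zeta_i(k))_{i\le n,\,k\notin S_{j+1}}$ depend on disjoint sets of bits. Condition on the former. The entries of the array are bounded, centered and orthonormal, and they have a dependency graph of degree at most $2m$.

Replace the minimum by the following function of the array:

$$\Phi=-\frac1m\log\sum_{u\in\mathcal U}\exp\Bigl(-m\sum_i\chi\bigl(\Lambda_i+\sigma_i(1)\,u\cdot\zeta_i\bigr)\Bigr).$$

The error is at most $m^{-1}\log\#\mathcal U=o(n)$. Each differentiation with respect to an entry brings a factor $|u_k|\le N^{-2/5}$, so the third partial derivatives of $\Phi$ are $O(m^2N^{-6/5})$. By Röllin's bound, replacing the array by independent standard Gaussians changes $\mathbb E\Phi$ by $O(m^4N^{4/5})=o(n)$.

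The signs $\sigma_i(1)$ can be absorbed into the Gaussian rows. Thus $\mathbb EF=\mathbb EF^G+o(n)$, where

$$F^G=\min_{u\in\mathcal U}\sum_i\chi\bigl(\Lambda_i+(Gu)_i\bigr)$$

and $G$ is a standard Gaussian matrix independent of $\Lambda$.

**Step 3: The Gaussian problem.** Let $\delta\le\varepsilon/50$, and fix a set $I$ of at least $(1-2\delta)n$ neurons. Apply $\varphi$ to vectors coordinatewise. The norm $|\varphi(\Lambda+Gu)_I|$ is the maximum of $w\cdot(\Lambda+Gu)_I$ over the unit ball of $\mathbb R^I$ when $\varphi(w)=|w|$, and over the nonpositive part of that ball when $\varphi(w)=w_-$. Gordon's inequality, applied conditionally on $\Lambda$, gives

$$\mathrm{Prob}\Bigl[\min_{u\in\mathcal U}|\varphi(\Lambda+Gu)_I|<\tfrac\varepsilon4\sqrt n\Bigr]\le2\,\mathrm{Prob}\Bigl[\min_{u\in\mathcal U}\bigl\{|\varphi(\Lambda+|u|\mathbf Z)_I|-|u||\mathbf Z'|\bigr\}\le\tfrac\varepsilon4\sqrt n\Bigr].\tag{26}$$

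Let $\mathcal M\le1$ denote the norm on the left side of eq. (25). The variables $\varphi(\Lambda_i+qZ_i)^2$ are independent and nonnegative, with mean $\mathcal M^2$ and bounded second moment. Their sum therefore has an exponentially small lower tail. Hence, except with probability $e^{-c_1n}$,

$$|\varphi(\Lambda+q\mathbf Z)_I|\ge\Bigl(\mathcal M-\frac\varepsilon{10}\Bigr)\sqrt{\#I},\qquad |\mathbf Z'|\le\Bigl(\sqrt{\alpha'}+\frac\varepsilon{10}\Bigr)\sqrt n,\qquad |\mathbf Z|\le2\sqrt n.$$

The constant $c_1>0$ does not depend on $\delta$ or $I$.

On this event, replacing $|u|$ by $q$ costs $o(\sqrt n)$. By eq. (25), the minimum on the right side of eq. (26) is then at least

$$\bigl(0.3\,\varepsilon-2\delta-o(1)\bigr)\sqrt n>\tfrac\varepsilon4\sqrt n.$$

The left side of eq. (26) is therefore at most $2e^{-c_1n}$.

Now choose $\delta$ so small that there are at most $e^{c_1n/2}$ sets $I$. With probability tending to one, $|\varphi(\Lambda+Gu)_I|\ge\varepsilon\sqrt n/4$ for all these sets and all $u\in\mathcal U$. On this event $F^G>2\delta n$. Otherwise, for some $u$, the neurons with $\chi<1$ would form an admissible set $I$ on which $\varphi<\varepsilon/5$.

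Thus $\mathbb EF\ge(2\delta-o(1))n\ge\delta n$, which completes the proof of Lemma 3. ∎
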